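# Global Optimality in k-means Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tîrnăucă, Gómez-Pérez, Balcázar and Montaña proved that the Voronoi partitions of $n$ points of $\mathbb{R}^d$ into $k$ clusters can be listed by solving small linear systems, so that an optimal k-means clustering can be found in time $\mathcal{O}(n^{k+(k-1)d+1})$. We give a self-contained proof in two short steps. A walk along a line segment replaces a system of linear inequalities by a few equations. An explicit formula then encodes every Voronoi partition, ties included, by such a system. The proof uses no cell arrangement, no auxiliary optimization problem and no general position assumption. It slightly improves every bound in the theorem, and it contains the separate theorem for two clusters as a special case.

*Keywords:* clustering, Voronoi partitions, linear inequalities

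## 1. Introduction

Let $S=\{p_1,\dots,p_n\}\subset\mathbb{R}^d$ and let $k\ge 2$. By a *partition* we mean a tuple $(S_1,\dots,S_k)$ of disjoint sets, called *clusters*, whose union is $S$. The k-means problem asks for a partition that minimizes

$$cost(S_1,\dots,S_k)=\sum_{j=1}^k\ \min_{q_j\in\mathbb{R}^d}\ \sum_{p\in S_j}\|p-q_j\|^2 .$$

For a nonempty cluster the inner minimum is attained at its mean $\mu$, because $\sum\|p-q\|^2=\sum\|p-\mu\|^2+|S_j|\,\|\mu-q\|^2$. We allow empty clusters. When $n\ge k$ they can be filled by splitting other clusters, which never raises the cost.

The problem is NP-hard [1], but Inaba, Katoh and Imai [2] showed that it is polynomial for fixed $k$ and $d$: it is enough to examine the *Voronoi partitions*, in which each point joins the nearest of $k$ centres. Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [3] gave an explicit way to list these partitions. Put

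$$l=\frac{nk(k-1)}2,\qquad m=k+(k-1)d,\qquad g(x,y,z)=\sum_{s=0}^{y}z^s\binom xs .$$

Their main result [3, Theorem 2 and Corollary 2] is that all Voronoi partitions occur in a list of at most $g(l,m,3)$ candidates, each generated in at most $m^3+m^2l$ operations. An optimal clustering is therefore found in time $\mathcal{O}(n^{m+1})$.

We give a short proof of this result, with $3$ replaced by $2$ and with $m$ replaced by

$$r=m-1=(k-1)(d+1).$$

Section 2 fixes the notation and ends with a comparison to earlier proofs. Section 3 contains the proof. Section 4, which the main theorem does not need, recovers the other running times of [3].

We count operations as in [3]. Arithmetic operations and comparisons have unit cost, Gaussian elimination on at most $r$ equations in $r$ unknowns is charged $r^3$, and the $\mathcal{O}$ notation treats $k$ and $d$ as constants.

## 2. Preliminaries and Related Work

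**Definition 1.** The *Voronoi partition* with centres $q_1,\dots,q_k\in\mathbb{R}^d$ puts each $p\in S$ into $S_i$, where $i$ is the smallest index minimizing $\|p-q_i\|$.

**Fact 1.** *Some Voronoi partition is optimal.*

*Proof.* Take an optimal partition and centres $q_1,\dots,q_k$ that attain its cost. Reassigning the points as in Definition 1 does not increase the sum of squared distances to the assigned centres. The cost of the new partition is at most that sum. □

We shall compare affine functions instead of distances.

**Definition 2.** Write a vector $x\in\mathbb{R}^r$ as $(a_2,b_2,\dots,a_k,b_k)$, with $a_j\in\mathbb{R}^d$ and $b_j\in\mathbb{R}$. The *scores* of a point $p$ are

$$f_1(p;x)=0,\qquad f_j(p;x)=a_j\cdot p+b_j\quad(2\le j\le k).$$

The partition $\Pi(x)$ puts each $p\in S$ into the first cluster of lowest score. For $p\in S$ and $i\neq j$, the *gap* $L_{p,i,j}$ is

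$$L_{p,i,j}(x)=f_j(p;x)-f_i(p;x).$$

Each gap is a linear form in $x$. Since $L_{p,j,i}=-L_{p,i,j}$, the gaps come in $l$ opposite pairs.

The enumeration in [2] takes time $\mathcal{O}(n^{kd+1})$ and rests on arrangements of algebraic surfaces. Onn and Schulman [4] treat general convex partition problems through zonotopes. Their bound, read for the lifted points $(p,1)$, has exponent $r-1$. Bai, Fomin and Xu [5] have recently obtained a faster algorithm in the plane, together with hardness results in higher dimensions. We claim no record for the running time. Our aim is a simpler proof.

The proof in [3] follows the three-valued signs of $l$ quadratic polynomials. Its main step is an inductive argument about connected components of solution sets of polynomial systems that depend on a parameter $\varepsilon$. It then linearizes, removes $\varepsilon$ and discards redundant equations. We keep the form of the resulting algorithm, which tries all small linear systems. Because we work with linear forms from the outset, a single line segment replaces the induction.

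The closest argument we know is Tan's [6, Lemma 7], which serves a different algorithm. Tan also uses affine scores and rescales strict inequalities to have right-hand side $1$. To sample each open region of an arrangement, that proof takes the feasible point of least norm and shows by perturbation that it lies in the span of the tight constraints. It then extracts a basis of those constraints and recovers the point by inverting a Gram matrix. A related reconstruction from few constraints underlies the compression scheme of Daniely and Shalev-Shwartz [7]. In our proof no particular point has to be recovered, since *every* solution of the selected equations works. Those four steps are thus replaced by one. Nor is a separate passage to an open region needed when distances tie, as formula (2) below already covers that case.

The ingredients are classical. Affine scores describe power diagrams [8]. The inequalities (1) below are the separability conditions of Bennett and Mangasarian [9], and breaking ties by an additive perturbation is a standard device. Lemma 1 is a form of the fact that the minimal faces of a polyhedron are affine subspaces, due to Hoffman and Kruskal [10]; compare also [3, Corollary 1]. We prove everything we use.

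## 3. Finding the Optimal Clustering

### 3.1. Replacing Inequalities by Equations

Consider finitely many linear forms on $\mathbb{R}^r$, and suppose that the set $P$ of points where all of them are at least $1$ is nonempty. Call a set $I$ of these forms *tight* if it is linearly independent and all its members equal $1$ at some common point of $P$. The empty set is tight, and a tight set has at most $r$ members.

**Lemma 1.** *If $I$ is a maximal tight set, then every solution of the equations $L=1$ $(L\in I)$ lies in $P$.*

*Proof.* Let $x\in P$ be a solution, and suppose that $y\notin P$ is another. Walk along the segment from $x$ to $y$. Every form with $L(y)<1$ takes the value $1$ on the way. Stop at the first point $z$, possibly $x$ itself, where one of these forms, say $L^*$, equals $1$. Then $z\in P$, and all forms in $I\cup\{L^*\}$ equal $1$ at $z$. The forms in $I$ vanish at $y-x$ and $L^*$ does not, so $L^*$ is outside their span. Thus $I\cup\{L^*\}$ is a larger tight set, a contradiction. □

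### 3.2. Encoding a Voronoi Partition

**Proposition 1.** *For every Voronoi partition $(S_1,\dots,S_k)$ there is a solvable system of at most $r$ equations of the form $L_{p,i,j}(x)=1$, all of whose solutions satisfy $\Pi(x)=(S_1,\dots,S_k)$.*

*Proof.* Let $P$ be the set of all $x$ such that

$$L_{p,i,j}(x)\ge1\qquad\text{whenever } p\in S_i \text{ and } j\ne i. \tag{1}$$

Every $x\in P$ has $\Pi(x)=(S_1,\dots,S_k)$, so by Lemma 1 it suffices to show that $P$ is nonempty. Let $q_1,\dots,q_k$ be the centres of the partition, and take the scores

$$f_j(p)=t\left(\|p-q_j\|^2-\|p-q_1\|^2\right)+j-1. \tag{2}$$

They have the form required by Definition 2, because $\|p\|^2$ cancels and $f_1=0$. For $p\in S_i$ and $j\ne i$, the gap is

$$t\left(\|p-q_j\|^2-\|p-q_i\|^2\right)+j-i.$$

If the two distances are equal, then $j>i$ by Definition 1, and the gap is at least $1$. Otherwise the coefficient of $t$ is positive. Hence the finitely many inequalities (1) all hold for large $t$. □

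### 3.3. The Clustering Algorithm

The number $t$ appears only in the proof. The algorithm just tries every small system.

**Algorithm 1** (optimal clustering)

1. For each set of at most $r$ triples $(p,i,j)$ with $p\in S$ and $1\le i<j\le k$, and each choice of a sign $e_{p,i,j}\in\{-1,1\}$ for every triple in the set:
   - apply Gaussian elimination to the equations $L_{p,i,j}(x)=e_{p,i,j}$;
   - if they are solvable, take any one solution $x$ and list $\Pi(x)$.
2. Return a listed partition of least cost.

**Theorem 1.** *Algorithm 1 lists every Voronoi partition of $S$ into $k$ clusters. It examines $g(l,r,2)$ systems, and generates the partition of each solvable one in at most $r^3+r^2l$ operations. In particular, there are at most $g(l,m,3)$ Voronoi partitions, and each is generated in at most $m^3+m^2l$ operations.*

*Proof.* The equation $L_{p,j,i}=1$ is the same as $L_{p,i,j}=-1$, and a solvable system cannot give one triple both signs. So every system supplied by Proposition 1 is examined, and every Voronoi partition is listed.

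There are $2^s\binom ls$ systems with $s$ equations, hence $g(l,r,2)$ in all. Solving one takes $r^3$ operations. Evaluating and comparing the scores takes $n(k-1)(2d+1)\le 2rn\le r^2l$ more, as $r\ge2$ and $l\ge n$. The last assertion follows from $r<m$. □

**Corollary 1.** *Algorithm 1 returns an optimal clustering in time $\mathcal{O}(n^{k+(k-1)d})$.*

*Proof.* Every listed candidate is a partition of $S$, and by Fact 1 and Theorem 1 one of them is optimal. There are $\mathcal{O}(n^r)$ systems. Each takes time $\mathcal{O}(n)$, including the computation of the means and the cost. Finally, $r+1=k+(k-1)d$. □

This completes the proof of the main result of [3], with a running time smaller by a factor of $n$.

## 4. Particular Cases

Two further algorithms are developed in [3], one for $k=2$ and one for $k\ge3$. We recover both running times.

### 4.1. Two Clusters

For $k=2$ we have $r=d+1$ and $l=n$. Theorem 1 then gives at most $g(n,d+1,2)$ Voronoi partitions, each generated in at most $(d+1)^3+(d+1)^2n$ operations. Corollary 1 gives time $\mathcal{O}(n^{d+2})$. This proves [3, Theorem 4 and Corollary 3] with no further argument.

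### 4.2. Saving One More Equation

The set $P$ defined by (1) is closed under multiplication by scalars $\lambda\ge1$. This allows one equation to be fixed in advance.

**Theorem 2.** *A list of partitions containing every Voronoi partition, up to the numbering of its clusters, can be computed in time $\mathcal{O}(n^{r})$. An optimal clustering can be found within the same bound.*

*Proof.* Put $H=L_{p_1,1,2}$. Consider each set $J$ of at most $r-1$ other gaps that, together with $H$, are linearly independent. Compute $u,v\in\mathbb{R}^r$ such that

$$H(u)=0,\quad H(v)=1,\qquad L(u)=1,\quad L(v)=0\quad(L\in J).$$

For all large $t$, the partition $\Pi(u+tv)$ is one and the same partition $\Pi_J$. It sends $p$ to the index $j$ for which $(f_j(p;v),f_j(p;u),j)$ is lexicographically least. There are $\mathcal{O}(n^{r-1})$ sets $J$, and computing $\Pi_J$ and its cost takes time $\mathcal{O}(n)$.

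Now take a Voronoi partition, and renumber its clusters so that $p_1\in S_1$. The set $P$ defined by (1) is still nonempty: renumber the scores (2) in the same way and subtract the new first score from all of them. Fix $x\in P$, and note that $H(x)\ge1$.

For each integer $t\ge H(x)$, the point $tx/H(x)$ lies in $P$, and the form $H/t$ equals $1$ there. Add $H/t\ge1$ to the inequalities (1), and extend the tight set $\{H/t\}$ by a set $J_t$ of gaps to a maximal tight set. By Lemma 1, every solution of

$$H=t,\qquad L=1\quad(L\in J_t)$$

lies in $P$. Some set $J$ occurs as $J_t$ for infinitely many $t$. For these $t$, the corresponding point $u+tv$ is such a solution, so $\Pi_J$ is the given partition. The last assertion follows from Fact 1. □

**Corollary 2** (the bound of [3, Theorem 7])**.** *For $k\ge3$, both tasks of Theorem 2 can be done in time $\mathcal{O}(n^{dk(k-1)/2})$.*

*Proof.* The inequality $r\le dk(k-1)/2$ is equivalent to $d(k-2)\ge2$, so Theorem 2 covers every case except $k=3$, $d=1$. In that case the clusters of a Voronoi partition are consecutive blocks of the sorted points. Trying the $\mathcal{O}(n^2)$ pairs of cuts takes time $\mathcal{O}(n^3)$, as required. □

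| | Bounds in [3] | Corollary 1 | Theorem 2 |
|---|---|---|---|
| any $k$ | $\mathcal{O}(n^{m+1})$ | $\mathcal{O}(n^{m})$ | $\mathcal{O}(n^{m-1})$ |
| $k=2$ | $\mathcal{O}(n^{d+2})$ | $\mathcal{O}(n^{d+2})$ | $\mathcal{O}(n^{d+1})$ |
| $k=3$ | $\mathcal{O}(n^{\min\{2d+4,\,3d\}})$ | $\mathcal{O}(n^{2d+3})$ | $\mathcal{O}(n^{2d+2})$ |

Table 1: Running times, with $m=k+(k-1)d$.

## 5. Conclusion

The enumeration theorem of [3] follows from two observations. Formula (2) realizes every Voronoi partition by affine scores in which the winning cluster leads by at least $1$. A maximal tight set of these constraints then determines the partition, and it has at most $(k-1)(d+1)$ members. Ties and degenerate inputs need no separate treatment.

As in [3], the systems can be solved independently of one another, so the algorithm can be run in parallel. We have not implemented it, and the comparisons above concern operation counts only.

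## References

[1] D. Aloise, A. Deshpande, P. Hansen, P. Popat, NP-hardness of Euclidean sum-of-squares clustering, Machine Learning 75 (2009) 245–248.

[2] M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: Symposium on Computational Geometry, 1994, pp. 332–339.

[3] C. Tîrnăucă, D. Gómez-Pérez, J. L. Balcázar, J. L. Montaña, Global optimality in k-means clustering, Information Sciences 439–440 (2018) 79–94.

[4] S. Onn, L. J. Schulman, The vector partition problem for convex objective functions, Mathematics of Operations Research 26 (3) (2001) 583–590.

[5] T. Bai, F. Fomin, X. Xu, Exact Euclidean k-means: faster in the plane, hard beyond it, arXiv:2612.26377 (2026).

[6] J. Tan, Subexponential algorithms for continuous Euclidean k-means in subpolylogarithmic dimension, arXiv:2611.25305 (2026).

[7] A. Daniely, S. Shalev-Shwartz, Optimal learners for multiclass problems, in: Conference on Learning Theory, 2014. arXiv:1405.2420.

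[8] F. Aurenhammer, Power diagrams: properties, algorithms and applications, SIAM Journal on Computing 16 (1) (1987) 78–96.

[9] K. P. Bennett, O. L. Mangasarian, Multicategory discrimination via linear programming, Optimization Methods and Software 3 (1994) 27–39.

[10] A. J. Hoffman, J. B. Kruskal, Integral boundary points of convex polyhedra, in: Linear Inequalities and Related Systems, Annals of Mathematics Studies 38, Princeton University Press, 1956, pp. 223–246.
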